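\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title[Polynomial $P$-functions]{Extensions and sign patterns of polynomial $P$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a pair of polynomial maps $f,g\colon\R^n\to\R^n$ is a $P$-function on $\R^n$, then the complementarity problem
\[
f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0
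\]
has exactly one solution. We ask which finite tables of values, and which patterns of signs, come from such pairs, and we prove that both questions are undecidable. No algorithm tells whether a $P$-function on a finite subset of $\R^{10}$, given by rational data, extends to a polynomial $P$-function. No algorithm tells whether a unique sink orientation of a cube is the sign pattern of a polynomial $P$-function. In both cases the required degrees have no computable bound. We also give a five-dimensional unique sink orientation that is not realized in any degree.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g\colon\R^n\to\R^n$ be polynomial maps. The \emph{polynomial complementarity problem} $\mathrm{PCP}(f,g)$ asks for a point $x$ with
\[
f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0.
\]
Pham and Nguyen \cite[Definition~4.1]{PN} call a pair $(f,g)$ a \emph{$P$-function} on a set $K\subset\R^n$ if any two distinct points $x,x'\in K$ satisfy
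\begin{equation}\label{eq:P}
\big(f_i(x)-f_i(x')\big)\big(g_i(x)-g_i(x')\big)>0\quad\text{for some } i.
\end{equation}
For $f=\Id$ this is the classical notion of Mor\'e and Rheinboldt \cite{MR}, and then $g$ itself is called a $P$-function. By a \emph{polynomial $P$-function} we always mean one that satisfies \eqref{eq:P} on all of $\R^n$.

When $K$ is the feasible set, \eqref{eq:P} gives uniqueness but not existence of a solution \cite[Proposition~4.8 and Example~4.1]{PN}. When $K=\R^n$ it gives both (Proposition~\ref{prop:basic} below). This suggests a first question, whose simplest case is that of a finite set $K$.
\begin{quote}
\emph{Which $P$-functions on $K$ extend to polynomial $P$-functions?}
\end{quote}
The genericity results and error bounds of \cite{PN} rest on splitting $\mathrm{PCP}(f,g)$ into the $2^n$ systems
\begin{equation}\label{eq:I}
f_i(x)=0\ \ (i\in I),\qquad g_i(x)=0\ \ (i\notin I),
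\end{equation}
where $I\subset\{1,\dots,n\}$. For a polynomial $P$-function each system has exactly one solution. The signs of the remaining $n$ functions at these $2^n$ points form the \emph{sign pattern} of the problem. It is the information that simple principal pivoting methods use.
\begin{quote}
\emph{Which sign patterns occur?}
\end{quote}

The second question has a long history for affine maps. Stickney and Watson \cite{StW} showed that the pattern is then what Szab\'o and Welzl \cite{SzW} later named a \emph{unique sink orientation} of the $n$-cube. Affine patterns satisfy the Holt--Klee condition \cite{GMR}, and they make up only $2^{\Theta(n^3)}$ of the $n^{\Theta(2^n)}$ unique sink orientations \cite{FGKS,Ma}. They have been characterized within the class of Matou\v{s}ek orientations \cite{WG}, where realizability provably makes the sink easier to find \cite{WW}. Habetler and Kostreva \cite{HK} carried the basic combinatorial structure over to nonlinear $P$-functions for which all systems \eqref{eq:I} are solvable. We know of no earlier work on which orientations arise from nonlinear maps.

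As for the first question, the analogous problem for strictly monotone maps has no obstruction at all. Finite strictly monotone data always extend, by Kirszbraun's theorem and Minty's correspondence \cite{Mi}. Interpolation by $3$-monotone functions cannot be checked on subsets of bounded size, but it is still decidable \cite{CMP}. By Tarski's theorem, both of our questions are decidable once the degree is prescribed.

We show that, without a bound on the degree, neither question has an effective criterion. The results are the following.
\begin{enumerate}
\item[(i)] It is undecidable whether a unique sink orientation is the sign pattern of a polynomial $P$-function (Theorem~\ref{thm:signs}).
\item[(ii)] In each fixed dimension $n\ge10$, it is undecidable whether a $P$-function on a finite set extends to a polynomial $P$-function. The same holds for interpolation by continuous $P$-functions in the classical sense (Theorem~\ref{thm:ext}).
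\item[(iii)] In both problems, the least degree of a solution is not bounded by any computable function.
\item[(iv)] Polynomial $P$-functions have $n^{\Theta(2^n)}$ sign patterns (Proposition~\ref{prop:many}), yet they miss a unique sink orientation already for $n=5$ (Example~\ref{ex:five}).
\end{enumerate}
The obstruction is topological. We construct finite data that extend if and only if a prescribed loop is contractible in a prescribed region.

Section~\ref{sec:prelim} collects the results we quote. Section~\ref{sec:signs} introduces sign patterns and a method for producing polynomial $P$-functions. The main construction is in Section~\ref{sec:fill}, and Section~\ref{sec:undec} derives the undecidability theorems from it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[n]:=\{1,\dots,n\}$, $\one:=(1,\dots,1)$ and $[\xi]_+:=\max\{\xi,0\}$. The unit vectors are $e^1,e^2,\dots$, and $\|\cdot\|$ denotes the Euclidean or operator norm. Inequalities between vectors, the sign function $\sgn$ and $[\,\cdot\,]_+$ are understood componentwise. Thus $y\not\ge a$ means that $y_k<a_k$ for some $k$. Smooth means $C^\infty$.

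A \emph{datum} is a pair $(x,y)\in\R^n\times\R^n$, and a map $g$ \emph{interpolates} it if $g(x)=y$. Two data $(x,y)$ and $(x',y')$ are \emph{compatible} if $(x_i-x'_i)(y_i-y'_i)>0$ for some $i$.

\subsection{Injective maps and $P$-matrices}
The first lemma is the theorem of Bia{\l}ynicki-Birula and Rosenlicht \cite{BR}, combined with invariance of domain.

\begin{lemma}\label{lem:BR}
An injective polynomial map $\R^n\to\R^n$ is a homeomorphism onto $\R^n$.
\end{lemma}

A \emph{$P$-matrix} is a square matrix with positive principal minors. Every matrix $M$ with $\langle Mv,v\rangle>0$ for all $v\neq0$ is a $P$-matrix.

\begin{lemma}[\cite{GN,MR}]\label{lem:GN}
If $g\colon\R^n\to\R^n$ is differentiable and $Dg(x)$ is a $P$-matrix for every $x$, then $g$ is a $P$-function on $\R^n$.
\end{lemma}

\subsection{Decision problems}
The first-order theory of the real field is decidable \cite{Ta}. In contrast, there is a finitely presented group in which no algorithm decides whether a word represents the identity \cite{No,Bo}. We use a standard geometric form of this fact.

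A \emph{marked complex} is a two-dimensional simplicial complex $\Delta$ on a vertex set $[N]$ that contains the edges $12$, $23$, $34$ and $41$. These edges form its \emph{marked cycle}. We identify the polyhedron $|\Delta|$ with the set of vectors $\rho\ge0$ in $\R^N$ whose entries sum to $1$ and whose support is a face of $\Delta$.

\begin{lemma}\label{lem:word}
No algorithm decides whether the marked cycle of a given marked complex is null-homotopic.
\end{lemma}

\begin{proof}
Given a finite presentation and a word $v$, add a generator $z$ and the relator $z^{-1}v$. In the presentation complex, divide each generator loop into four edges. Triangulate each $2$-cell by means of an inner ring of new vertices and a new central vertex. Mark the loop $z$. It is null-homotopic exactly when $v$ represents the identity.
\end{proof}

\section{Sign patterns}\label{sec:signs}

Let $(f,g)$ be a polynomial $P$-function. For $I\subset[n]$, let $F_I$ be the map with components $f_i$ for $i\in I$ and $g_i$ for $i\notin I$. It is injective by \eqref{eq:P}, hence a homeomorphism by Lemma~\ref{lem:BR}. In particular, $g\circ f^{-1}$ is a continuous $P$-function on $\R^n$. Put
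\[
x^I:=F_I^{-1}(0),\qquad s(I):=\sgn\big(f(x^I)+g(x^I)\big).
\]
We call $s$ the \emph{sign pattern} of $(f,g)$. The pair is \emph{nondegenerate} if no $s(I)$ has a zero entry. Once the points $x^I$ are known to exist, the next statement follows by classical arguments; compare \cite{HK,StW}.

\begin{proposition}\label{prop:basic}
Let $(f,g)$ be a polynomial $P$-function.
\begin{enumerate}
\item[(i)] The points $x^I$ of the pair $(f+p,g+q)$ depend continuously on $(p,q)\in\R^n\times\R^n$, and this pair is nondegenerate for an open dense set of $(p,q)$.
\item[(ii)] If $(f,g)$ is nondegenerate, then
\begin{equation}\label{eq:USO}
\text{for all } I\ne J \text{ there is } i\in I\triangle J \text{ with } s_i(I)\neq s_i(J).
\end{equation}
\item[(iii)] The problem $\mathrm{PCP}(f,g)$ has exactly one solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $F_I$ is a homeomorphism, $x^I$ is a continuous function of the $p_i$ with $i\in I$ and the $q_i$ with $i\notin I$. An entry of $s(I)$ vanishes when $q_i=-g_i(x^I)$ with $i\in I$, or $p_i=-f_i(x^I)$ with $i\notin I$. Each of these conditions defines the graph of a continuous function, which is closed and nowhere dense.

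(ii) Nondegeneracy gives $x^I\neq x^J$. Let $i$ satisfy \eqref{eq:P} for these two points. Then $i\in I\triangle J$, since otherwise one factor vanishes. If, say, $i\in I\setminus J$, then \eqref{eq:P} reads $-f_i(x^J)g_i(x^I)>0$, so $s_i(I)\neq s_i(J)$.

(iii) Uniqueness is \cite[Proposition~4.8]{PN}. In the nondegenerate case, $s$ is injective by (ii), so it takes the value $\one$ at some $I$, and $x^I$ is a solution. In general, apply this to nondegenerate perturbations with $(p,q)\to0$, and pass to a subsequence on which $I$ is constant.
\end{proof}

Maps $s\colon2^{[n]}\to\{\pm1\}^n$ satisfying \eqref{eq:USO} encode exactly the orientations of the $n$-cube in which every face has a unique sink \cite{SzW}. We call these maps \emph{unique sink orientations}. Such a map is \emph{realizable} if it is the sign pattern of a polynomial $P$-function.

Our source of polynomial $P$-functions is the following notion. It is a smooth counterpart of a condition studied for Boolean networks by Shih and Dong \cite{SD}.

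\begin{definition}
A smooth map $h\colon\R^n\to\R^n$ is \emph{acyclic} if $h$ and $Dh$ are bounded and there is $c\in(0,1]$ with the following property. For every $x$, the diagonal entries of $Dh(x)$ are at most $1-c$, and $Dh(x)$ is triangular for some ordering of the coordinates. The ordering may depend on $x$.
\end{definition}

\begin{lemma}\label{lem:approx}
If $h$ is acyclic and $K\subset\R^n$ is finite, then there is a polynomial $P$-function $g$ with $g(x)=x-h(x)$ for all $x\in K$.
\end{lemma}

\begin{proof}
Take a smooth function $\lambda\colon\R^n\to[0,1]$ that is supported in the unit ball and equals $1$ near the origin. Put $F(x):=x-\lambda(x/R)h(x)$. As $R\to\infty$,
\[
DF(x)=\Id-\lambda(x/R)Dh(x)+O(1/R)
\]
uniformly in $x$. The matrices $\Id-\lambda(x/R)Dh(x)$ are uniformly bounded. Their principal minors are products of diagonal entries, hence at least $c^n$. So we can fix $R$ such that $DF$ is everywhere a $P$-matrix, $K$ lies in the ball of radius $R$, and $F=\Id-h$ on $K$. Note that $F(x)=x$ for $\|x\|\ge R$.

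By compactness there is $\varepsilon\in(0,1/2)$ such that every matrix within $2\varepsilon$ of some $DF(x)$ with $\|x\|\le R$ is a $P$-matrix. Fix polynomials $\ell_z$, $z\in K$, with $\ell_z(z)=1$ and $\ell_z=0$ on $K\setminus\{z\}$. Weierstrass approximation in the $C^1$ norm, followed by a small correction using the $\ell_z$, gives a polynomial map $P$ with $P=F$ on $K$ and $\|DP-DF\|\le\varepsilon$ for $\|x\|\le3R$. Define
\[
\Theta_k(x):=\Big(\frac{\|x\|}{2R}\Big)^{2k}x,\qquad
P_k:=P-\sum_{z\in K}\ell_z\,\Theta_k(z),\qquad g:=P_k+\Theta_k.
\]
Then $g=F$ on $K$. We have $\langle D\Theta_k(x)v,v\rangle\ge(\|x\|/2R)^{2k}\|v\|^2$ for all $x$ and $v$. As $k\to\infty$, the maps $\Theta_k$ tend to $0$ in the $C^1$ norm on the ball of radius $R$. Hence the $P_k$, whose degrees are bounded, tend to $P$ coefficientwise. For large $k$ we therefore have:
\begin{itemize}
\item $\|Dg(x)-DF(x)\|\le2\varepsilon$ if $\|x\|\le R$;
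\item $\|DP_k(x)-\Id\|\le2\varepsilon$ if $R\le\|x\|\le3R$;
\item $\|DP_k(x)\|<(\|x\|/2R)^{2k}$ if $\|x\|\ge3R$.
\end{itemize}
In the last two cases $\langle Dg(x)v,v\rangle>0$ for $v\ne0$. Thus $Dg$ is everywhere a $P$-matrix, and Lemma~\ref{lem:GN} applies.
\end{proof}

As a first application we realize the orientations that Matou\v{s}ek \cite{Ma} used for his lower bound on the number of unique sink orientations.

\begin{proposition}\label{prop:many}
The number of realizable unique sink orientations of the $n$-cube is $n^{\Theta(2^n)}$.
\end{proposition}

\begin{proof}
By \cite{Ma}, the cube has $n^{O(2^n)}$ unique sink orientations and $n^{\Omega(2^n)}$ perfect matchings. So it suffices to attach different realizable patterns to different matchings $\mathcal M$.

Take smooth functions $\chi_0,\chi_1$ on $\R$ with disjoint compact supports and $\chi_0(0)=\chi_1(\pm1)=1$. To the edge $E=\{I,I\triangle\{i\}\}$ attach the function
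\[
\omega_E(x):=\prod_{j\in I,\ j\ne i}\chi_0(x_j)\prod_{j\notin I,\ j\neq i}\chi_1(x_j).
\]
Let $h_i:=1-2\sum\omega_E$, the sum being over the edges of $\mathcal M$ in direction $i$. Two disjoint edges differ in a coordinate that is constant on both, so their functions have disjoint supports. Hence $Dh(x)$ has zero diagonal and at most one nonzero row, and $h$ is acyclic.

Put $\epsilon_i(I):=-1$ if $\{I,I\triangle\{i\}\}\in\mathcal M$, and $\epsilon_i(I):=1$ otherwise. Let $x^I_i:=0$ for $i\in I$ and $x_i^I:=\epsilon_i(I)$ for $i\notin I$. Then $h(x^I)=\epsilon(I)$. Lemma~\ref{lem:approx}, applied to these $2^n$ points, gives a pair $(\Id,g)$ with $s_i(I)=-\epsilon_i(I)$ for $i\in I$ and $s_i(I)=\epsilon_i(I)$ for $i\notin I$. This pattern determines $\mathcal M$.
\end{proof}

\section{Extensions and fillings}\label{sec:fill}

In this section we translate a topological extension problem into finitely many data. Fix integers $m\ge1$ and $r\ge0$, and put $Q:=[-1,1]^m$.

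\begin{definition}
A \emph{configuration} consists of finite sets $A\subset Q\setminus\{-\one\}$ and $B\subset Q\setminus\{\one\}$, together with $2r$ distinct points $a^{i\nu}\in Q\setminus(A\cup\{-\one\})$, where $i\in[r]$ and $\nu\in\{0,1\}$. A \emph{filling} of the configuration is a continuous map $\varphi\colon[0,1]^r\to Q$ such that, for every $\tau\in[0,1]^r$,
\[
\varphi(\tau)\not\ge a\ \ (a\in A),\qquad
\varphi(\tau)\not\le b\ \ (b\in B),\qquad
\varphi(\tau)\not\ge a^{i\nu}\ \text{ if }\tau_i=\nu.
\]
\end{definition}

Let $n:=m+2+r$. We split vectors of $\R^n=\R^m\times\R^2\times\R^r$ as $x=(u,w,t)$ and $y=(U,W,T)$. The \emph{data of the configuration} are listed in the following table.
\[
\begin{array}{c|ccc|ccc}
\text{label} & u & w & t & U & W & T\\ \hline
E_+ & 0 & (1,0) & \one & -\one & (0,1) & 0\\
a\in A & a+\one & (-1,0) & \one & a & (0,-1) & 0\\
a^{i\nu} & a^{i\nu}+\one & (-1,0) & t^{i\nu} & a^{i\nu} & (0,-1) & T^{i\nu}\\ \hline
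E_- & 0 & (0,1) & \one & \one & (-1,0) & 0\\
b\in B & b-\one & (0,-1) & \one & b & (1,0) & 0
\end{array}
\]
Here $(t^{i\nu}_j,T^{i\nu}_j):=(1,0)$ for $j\ne i$, and $(t^{i\nu}_i,T^{i\nu}_i):=(-\nu,1-\nu)$.

These data are pairwise compatible. Within each half of the table, the vectors $u$ are distinct and $U-u$ is constant. For data from different halves, the two coordinates of $w$ give the products $1$ and $-1$ in some order.

To treat values and signs at the same time, we say that a map $G$ \emph{matches} a datum $(x,y)$ if there is a point $x'$ with $\sgn x'=\sgn x$ such that
\[
G_i(x')=y_i\ \text{ if }x_i\ne0,\qquad \sgn G_i(x')=\sgn y_i\ \text{ if }x_i=0.
\]

\begin{theorem}\label{thm:fill}
For every configuration, the following are equivalent.
\begin{enumerate}
\item[(i)] The configuration has a filling.
\item[(ii)] Some polynomial $P$-function $g\colon\R^n\to\R^n$ interpolates all its data.
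\item[(iii)] Some continuous $P$-function $G\colon\R^n\to\R^n$ matches all its data.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first extracts a filling from a $P$-function.

\begin{lemma}\label{lem:nec}
If a continuous $P$-function on $\R^n$ matches all the data, then there is a filling.
\end{lemma}

\begin{proof}
Write the map as $G=(U,W,T)$. For each datum fix a matching point $x'=(u',w',t')$, and take $R>0$ larger than all the numbers $|t'_j|$. For $\zeta\in[0,1]$ let
\[
\Gamma(\zeta):=\big\{(\xi,\eta)\in[-R\zeta,R]\times\R\ :\ \eta(\xi'-\xi)\ge0\ \text{ for all }\xi'\in[-R\zeta,R]\big\}.
\]
Adding two such inequalities shows that
\begin{equation}\label{eq:Gamma}
(\xi-\xi')(\eta-\eta')\le0\quad\text{for all }(\xi,\eta),(\xi',\eta')\in\Gamma(\zeta).
\end{equation}

For $\tau\in[0,1]^r$, let $\pi_\tau$ be the projection onto the box $\prod_j[-R\tau_j,R]$. The equation
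\[
t=\pi_\tau\big(t-T(0,0,t)\big)
\]
says that $(t_j,T_j(0,0,t))\in\Gamma(\tau_j)$ for all $j$. It has a solution $t(\tau)$ by Brouwer's theorem. The solution is unique by \eqref{eq:Gamma}, because $G$ is a $P$-function. The map $\tau\mapsto t(\tau)$ is bounded and has a closed graph, so it is continuous. Put $z(\tau):=(0,0,t(\tau))$.

Fix $\tau$ and write $z=z(\tau)$. Consider a datum labelled $E_\pm$, $a\in A$, $b\in B$, or $a^{i\nu}$ with $\tau_i=\nu$. Its matching point satisfies $(t'_j,T_j(x'))\in\Gamma(\tau_j)$ for all $j$. Indeed, every $\Gamma(\zeta)$ contains $(0,R)\times\{0\}$, while $\Gamma(0)$ contains $\{0\}\times(0,\infty)$ and $\Gamma(1)$ contains $(-R,0)\times\{0\}$. Moreover $x'\ne z$, since $w'\ne0$. By \eqref{eq:Gamma}, the inequality \eqref{eq:P} for $x'$ and $z$ must therefore hold at a coordinate of $(u,w)$ in which $x'$ is nonzero.

For $E_+$ the only such coordinate is $w_1$, with $w'_1>0$ and $W_1(x')=0$. Hence $W_1(z)<0$. In the same way, $E_-$ gives $W_2(z)<0$.

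Now let the label be $a$, where $a\in A$ or $a=a^{i\nu}$. Then $w_2'=0$, $w'_1<0$ and $W_1(x')=0$. Since $W_1(z)<0$, the inequality fails at $w_1$. So it holds at some $u_k$, which means that
\[
a_k>-1\quad\text{and}\quad U_k(z)<a_k.
\]
Likewise, $W_2(z)<0$ implies that for each $b\in B$ there is $k$ with $b_k<1$ and $U_k(z)>b_k$. These strict inequalities survive when $U(z)$ is projected onto $Q$. Thus the projection of $U(z(\tau))$ onto $Q$ is a filling.
\end{proof}

The second lemma goes in the opposite direction. The idea is to let $U$ follow the filling as $t$ varies, except near the data, where the map has to be independent of $t$. The difficulty is to pass between these two regimes without creating a cycle in the Jacobian.

\begin{lemma}\label{lem:suf}
If there is a filling, then there is an acyclic map $h$ such that $\Id-h$ interpolates all the data.
\end{lemma}

\begin{proof}
We construct $h=(h^u,h^w,h^t)$ in three steps and then check acyclicity.

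\smallskip
\emph{Step 1: auxiliary functions.}
By compactness, the conditions on a filling $\varphi$ are stable under small uniform perturbations. So we may assume that $\varphi$ is smooth. Fix a smooth $\kappa\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put
\[
\psi(t):=\varphi\big(\kappa(-t_1),\dots,\kappa(-t_r)\big)\in Q\qquad(t\in\R^r).
\]
For small $\delta\in(0,1/10)$ we have
\begin{equation}\label{eq:margin}
\max_k\big(a_k-\psi_k(t)\big)>5\delta,\qquad \max_k\big(\psi_k(t)-b_k\big)>5\delta
\end{equation}
for all $a\in A$, $b\in B$ and $t\in\R^r$. The first inequality also holds for $a=a^{i\nu}$ when $|t_i+\nu|\le1/3$. We take $\delta$ so small that, in addition, the points $(u,w)$ of different data are more than $4\delta$ apart.

Choose smooth functions on $\R$ as follows:
\begin{itemize}
\item $\sigma$ is odd, equals $1$ on $[1+\delta,\infty)$, and satisfies $0\le\sigma'\le1-c$ for some $c>0$;
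\item $\theta$ has values in $[0,1]$, equals $0$ on $(-\infty,1+2\delta]$, and equals $1$ on $[1+3\delta,\infty)$;
\item $\alpha$ is nonincreasing and equals $1$ on $(-\infty,1/3]$, $0$ near $1/2$, and $-1$ on $[2/3,\infty)$, so that $|\alpha|$ is smooth too;
\item $\beta$ has values in $[0,1]$, vanishes on $[1/4,3/4]$, and satisfies $\beta(0)=\beta(1)=1$.
\end{itemize}
Define functions of $(u,t)$ by
\[
p_\pm:=1-\prod_{k=1}^m\Big(1-\theta\big(\pm(u_k-\psi_k(t))\big)\Big),\qquad \alpha_\pm:=\alpha(p_\pm).
\]

\smallskip
\emph{Step 2: the components $h^w$ and $h^u$.}
With $\kappa_j:=\kappa(|w_j|)$, let
\begin{align*}
h^w_1&:=\alpha_-+\alpha_+-(1-\kappa_2)\,|\alpha_+|\alpha_--\kappa_2\,\alpha_+|\alpha_-|,\\
h^w_2&:=\alpha_--\alpha_++(1-\kappa_1)\,\alpha_+|\alpha_-|-\kappa_1\,|\alpha_+|\alpha_-.
\end{align*}
The function $h^w_j$ does not depend on $w_j$. Since
$\big(|\alpha_+|\alpha_--\alpha_+|\alpha_-|\big)\big(|\alpha_+|\alpha_-+\alpha_+|\alpha_-|\big)=0$,
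we have
\begin{equation}\label{eq:prod}
\frac{\partial h^w_1}{\partial w_2}\cdot\frac{\partial h^w_2}{\partial w_1}=0\quad\text{everywhere}.
\end{equation}
Consider the disjoint open sets
\[
O_+:=\{|w_1|>2/3,\ |w_2|<1/3\},\qquad O_-:=\{|w_1|<1/3,\ |w_2|>2/3\}.
\]
Substitution gives
\begin{equation}\label{eq:hw}
h^w=\begin{cases}
(\alpha_+,-\alpha_+)&\text{if } w\in O_+\text{ and }|\alpha_+|=1,\\
(\alpha_-,\alpha_-)&\text{if } w\in O_-\text{ and }|\alpha_-|=1.
\end{cases}
\end{equation}
Take smooth functions $\mu_\pm\colon\R^2\to[0,1]$ with compact support in $O_\pm$. We require $\mu_+=1$ within distance $1/5$ of the points $(\pm1,0)$, and $\mu_-=1$ within distance $1/5$ of the points $(0,\pm1)$. Put $\chi_\pm:=\beta(p_\pm)\mu_\pm(w)$ and
\[
h^u_k:=(1-\chi_+-\chi_-)\,\sigma\big(u_k-\psi_k(t)\big)+\chi_+-\chi_-.
\]

\smallskip
\emph{Step 3: the component $h^t$ and the data.}
For a datum $d=(x^d,y^d)$, let $V_d\subset\R^n$ be the set where $\|(u,w)-(u^d,w^d)\|<2\delta$. If $d$ has label $a^{i\nu}$, we also impose $|t_i+\nu|<1/3$. The sets $V_d$ are open and pairwise disjoint.

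Let $d$ lie in the upper half of the table. If its label is $E_+$, then $u_k-\psi_k(t)<1+2\delta$ on $V_d$ for all $k$, so $p_+=0$ there. Otherwise, \eqref{eq:margin} shows that each point of $V_d$ has $u_k-\psi_k(t)>1+3\delta$ for some $k$, so $p_+=1$ there. In both cases $\chi_+=1$, $\chi_-=0$ and $h^u=\one$ on $V_d$. By \eqref{eq:hw}, $h^w$ equals $(1,-1)$ in the first case and $(-1,1)$ in the second.

For the lower half, the same argument with $p_-$ gives $h^u=-\one$, with $h^w=(1,1)$ for $E_-$ and $h^w=(-1,-1)$ for $b\in B$. Comparing with the table, we obtain for every $d$
\begin{equation}\label{eq:const}
(h^u,h^w)=(u^d-U^d,\ w^d-W^d)\quad\text{on } V_d.
\end{equation}

Choose a smooth bump function $\omega_d$ with $\omega_d(x^d)=1$ and support in $V_d$. We take it to depend only on $(u,w,t_i)$ if the label is $a^{i\nu}$, and only on $(u,w)$ otherwise. Put
\[
h^t_j:=-1+2\sum_{d\,:\ t^d_j=1}\omega_d .
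\]
Then $h^t(x^d)=t^d-T^d$. Together with \eqref{eq:const}, this shows that $\Id-h$ interpolates the data.

\smallskip
\emph{Step 4: acyclicity.}
The map $h$ is smooth, and $h$ and $Dh$ are bounded. Fix $x$. We name the rows and columns of $Dh(x)$ after the coordinates.

\emph{Case 1: $x\in V_d$ for some $d$.} The rows $u$ and $w$ vanish by \eqref{eq:const}. The rows $t$ have entries only in the columns $u$ and $w$ and, if the label is $a^{i\nu}$, in the column $t_i$. In the latter case the row $t_i$ vanishes, because $t_i^d\ne1$. So $Dh(x)$ is triangular for a suitable ordering, with zero diagonal.

In the remaining cases we assume that $x$ lies in no $V_d$, so the rows $t$ vanish.

\emph{Case 2: $x\in\supp\chi_+$.} Then $w\in O_+$ and $p_+(x)\notin(1/4,3/4)$. Near $x$, therefore, $\chi_-=0$ and $\alpha_+$ is constant with $|\alpha_+|=1$. By \eqref{eq:hw} the rows $w$ vanish. Let
\[
Z:=\{k\ :\ u_k-\psi_k(t)>1+\delta\ \text{ at the point } x\}.
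\]
For $k\in Z$ we have $h^u_k=1$ near $x$, so the row $u_k$ vanishes. For $k\notin Z$ the function $\theta(u_k-\psi_k(t))$ vanishes near $x$. Thus, near $x$, the function $\chi_+$ depends only on $t$, $w$ and the $u_l$ with $l\in Z$. It follows that, for $k\notin Z$, the off-diagonal entries of the row $u_k$ lie in columns whose rows vanish. Its diagonal entry is $(1-\chi_+)\sigma'(u_k-\psi_k(t))\le1-c$. Listing the vanishing rows first makes $Dh(x)$ triangular.

\emph{Case 3: $x\in\supp\chi_-$.} This is Case~2 with the subscripts $+$ and $-$ exchanged. Here $Z:=\{k:\psi_k(t)-u_k>1+\delta\}$, and $h^u_k=-1$ near $x$ for $k\in Z$.

\emph{Case 4: $\chi_+$ and $\chi_-$ vanish near $x$.} Then $h^u_k=\sigma(u_k-\psi_k(t))$ near $x$. List first $t$, then $u$, and then $w_1,w_2$ in an order permitted by \eqref{eq:prod}. This makes $Dh(x)$ triangular, with diagonal entries at most $1-c$.
\end{proof}

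\begin{proof}[Proof of Theorem~\ref{thm:fill}]
Lemmas~\ref{lem:suf} and~\ref{lem:approx} give (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is Lemma~\ref{lem:nec}.
\end{proof}

Call a configuration \emph{integral} if all its points have integer coordinates, $A$ and the $a^{i\nu}$ lie in $\{-1,0\}^m$, and $B$ lies in $\{0,1\}^m$. In that case, for every datum $d$ and every $i$, exactly one of $x^d_i$ and $y^d_i$ is nonzero. Put $I_d:=\{i:x^d_i=0\}$. A unique sink orientation $s$ \emph{obeys} the configuration if
\[
s(I_d)=\sgn(x^d+y^d)\quad\text{for every datum } d.
\]

\begin{corollary}\label{cor:obey}
An integral configuration has a filling if and only if some realizable unique sink orientation obeys it.
\end{corollary}

\begin{proof}
Given a filling, take $g$ as in Theorem~\ref{thm:fill}(ii). The pair $(\Id,g)$ has $x^{I_d}=x^d$. By Proposition~\ref{prop:basic}(i), a small constant perturbation makes it nondegenerate and keeps the signs at the sets $I_d$. Conversely, suppose that the sign pattern of $(f,g)$ obeys the configuration. Then $G:=g\circ f^{-1}$ matches each datum $d$ at the point $f(x^{I_d})$, and Theorem~\ref{thm:fill} gives a filling.
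\end{proof}

\begin{example}\label{ex:five}
We construct a unique sink orientation of the $5$-cube that is not realizable. Let $m=2$, $r=1$, $A=B=\{0\}$, $a^{10}=(0,-1)$ and $a^{11}=(-1,0)$. A filling would be a path in $\{y_1y_2<0\}$ that starts where $y_1<0$ and ends where $y_2<0$. There is no such path. By Corollary~\ref{cor:obey}, it suffices to find a unique sink orientation that obeys this configuration.

For $\nu=0,1$, consider the configuration with $r=0$, $A=\{0,a^{1\nu}\}$ and $B=\{0\}$. It is filled by the point $(-1,1)$ if $\nu=0$, and by $(1,-1)$ if $\nu=1$. Hence it is obeyed by a unique sink orientation $s^\nu$ of the $4$-cube. The maps $s^0$ and $s^1$ agree on the sets
\[
\{1,2,4\},\quad\{4\},\quad\{1,2,3\},\quad\{3\},
\]
which come from the four common data. Put $\epsilon(I):=-1$ for these four sets and $\epsilon(I):=1$ for all other $I\subset[4]$. Define
\[
s(I\cup\{5\}):=\big(s^0(I),\epsilon(I)\big),\qquad s(I):=\big(s^1(I),-\epsilon(I)\big).
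\]
Condition \eqref{eq:USO} needs checking only for pairs $I\cup\{5\}$, $J$ with $I,J\subset[4]$. If $\epsilon(I)=\epsilon(J)$, the index $5$ works. Otherwise $I\ne J$, and $s^0$ and $s^1$ agree at one of the two sets, so \eqref{eq:USO} follows from the same condition for $s^0$ or $s^1$. The table shows that $s$ obeys the configuration with $r=1$.
\end{example}

\begin{remark}
Up to relabelling, the four common data in Example~\ref{ex:five} form the block $S_2$ in the counterexample of Lagarias and Shor to Keller's cube-tiling conjecture \cite[Table~2]{LS}. They derived that block from work of Corr\'adi and Szab\'o.
\end{remark}

\section{Undecidability}\label{sec:undec}

From now on $r=2$. We number the sides of the square $[0,1]^2$ cyclically as $S_1,\dots,S_4$, and write $a^j$ for the point of a configuration that belongs to $S_j$.

\begin{theorem}\label{thm:signs}
No algorithm decides whether a given unique sink orientation is realizable. Moreover, let $D(n)$ be the least integer such that every realizable orientation of the $n$-cube is realized by maps of degree at most $D(n)$. Then $D$ has no computable upper bound.
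\end{theorem}

We need a way to recognize contractible cycles from inequalities on the sides.

\begin{lemma}\label{lem:square}
Let $\Delta$ be a marked complex on $[N]$.
\begin{enumerate}
\item[(i)] If the marked cycle is null-homotopic, there is a continuous map $\rho\colon[0,1]^2\to|\Delta|$ with $\rho_j\ge1/2$ on $S_j$ for $j=1,\dots,4$.
\item[(ii)] Suppose that $\rho\colon[0,1]^2\to\R^N$ is continuous, that each of its values is nonnegative, nonzero and supported on a face, and that $\rho_j>0$ on $S_j$ for $j=1,\dots,4$. Then the marked cycle is null-homotopic.
\end{enumerate}
\end{lemma}

\begin{proof}
Indices are taken modulo $4$.

(i) Map $S_j$ to the path that runs from the midpoint of the edge $\{j-1,j\}$ through the vertex $j$ to the midpoint of $\{j,j+1\}$. This parametrizes the marked cycle, so it extends over the square.

(ii) After dividing by the sum of its entries, we may assume that $\rho$ takes values in $|\Delta|$. Around each corner $S_j\cap S_{j+1}$ choose a short boundary arc on which $\rho_j$ and $\rho_{j+1}$ are both positive. Let $\gamma$ traverse the edge $\{j,j+1\}$ on this arc, and stay at the vertex $j$ on the rest of $S_j$. Then $\gamma$ parametrizes the marked cycle. At each boundary point the support of $\gamma$ is contained in that of $\rho$. So the linear homotopy between the two boundary maps stays in $|\Delta|$. Since $\rho$ is defined on the whole square, $\gamma$ is null-homotopic.
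\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Given a marked complex $\Delta$ on $[N]$, define an integral configuration with $m=N$. Put $A:=\{0\}$ and $a^j:=e^j-\one$. For every nonempty $J\subset[N]$ that is not a face, put into $B$ the vector that equals $0$ on $J$ and $1$ elsewhere. A continuous map $\varphi\colon[0,1]^2\to Q$ is a filling exactly when:
\begin{itemize}
\item each value of $\varphi$ has a negative entry;
\item each value of $\varphi$ has a positive entry in every such set $J$;
\item $\varphi_j<0$ on $S_j$ for $j=1,\dots,4$.
\end{itemize}
If $\rho$ is as in Lemma~\ref{lem:square}(i), then $\frac1{2N}\one-\rho$ is a filling. If $\varphi$ is a filling, then $[-\varphi]_+$ satisfies the hypotheses of Lemma~\ref{lem:square}(ii).

By Corollary~\ref{cor:obey}, the marked cycle is therefore null-homotopic if and only if some realizable unique sink orientation of the $(N+4)$-cube obeys the configuration. The orientations that obey it can be listed. So an algorithm for realizability would contradict Lemma~\ref{lem:word}.

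Realizability of a given orientation by maps of a given degree is a first-order statement about the real field, and hence decidable. A computable upper bound for $D$ would thus make realizability decidable.
\end{proof}

The last argument, which turns undecidability into the absence of a computable degree bound, is familiar from the work of Nabutovsky \cite{Na}.

In a fixed dimension there are only finitely many orientations. For the extension problem, on the other hand, the dimension can be fixed.

\begin{theorem}\label{thm:ext}
Fix $n\ge10$. Suppose we are given a finite set $K\subset\mathbb{Q}^n$ and a $P$-function $g_0\colon K\to\mathbb{Q}^n$. None of the following properties is decidable.
\begin{enumerate}
\item[(i)] The pair $(\Id,g_0)$ is the restriction to $K$ of a polynomial $P$-function $(f,g)$.
\item[(ii)] The map $g_0$ extends to a polynomial $P$-function $g\colon\R^n\to\R^n$.
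\item[(iii)] The map $g_0$ extends to a continuous $P$-function $G\colon\R^n\to\R^n$.
\end{enumerate}
In cases \textup{(i)} and \textup{(ii)}, the least degree of an extension, when one exists, is not bounded by any computable function of $\#K$.
\end{theorem}

\begin{proof}
Clearly (ii)$\Rightarrow$(i), and (i)$\Rightarrow$(iii) follows by taking $G=g\circ f^{-1}$. The data of a configuration are pairwise compatible, so they define a $P$-function $g_0$ on a finite set. For such $g_0$, Theorem~\ref{thm:fill} shows that each of (i)--(iii) is equivalent to the existence of a filling.

This remains true when zero coordinates are appended to all $x^d$ and $y^d$. In one direction, take the product of $g$ with an identity map. In the other, restrict $G$ to the original subspace and drop the new components. Since $6+2+2=10$, it suffices to compute, from a marked complex $\Delta$ on $[N]$, a rational configuration with $m=6$ that has a filling exactly when the marked cycle is null-homotopic.

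\smallskip
\emph{The configuration.}
In the hyperplane $y_1+\dots+y_6=0$ of $\R^6$, choose rational points $v^1,\dots,v^N$ such that any six or fewer are affinely independent and
\[
\big\|v^j-\tfrac12(e^6-e^j)\big\|_\infty\le\tfrac1{100}\ \ (j\le4),\qquad \|v^j\|_\infty\le\tfrac1{100}\ \ (j>4).
\]
Put $\iota(\lambda):=\sum_j\lambda_jv^j$ and $X:=\iota(|\Delta|)\subset Q$. For $\lambda\in|\Delta|$ we have
\begin{equation}\label{eq:coord}
\big|\iota(\lambda)_j+\tfrac12\lambda_j\big|\le\tfrac1{100}\qquad(j\le4).
\end{equation}
Two faces involve at most six vertices. Hence linear algebra yields a rational number $L\ge1$ with
\begin{equation}\label{eq:Lip}
\|\lambda-\lambda'\|_\infty\le L\,\|\iota(\lambda)-\iota(\lambda')\|_\infty\quad\text{for all }\lambda,\lambda'\in|\Delta|.
\end{equation}
Choose a positive integer $M$ such that $\varepsilon:=11/M$ satisfies $L\varepsilon<1/(100N)$. Let $\Lambda:=Q\cap\frac1M\mathbb{Z}^6$ and
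\[
A:=\{a\in\Lambda: z\not\ge a\text{ for all }z\in X\},\qquad
B:=\{b\in\Lambda: z\not\le b\text{ for all }z\in X\}.
\]
For $j\le4$, let $a^j$ have $j$th entry $-1/8$ and all other entries $-1$. We have $-\one\notin A$ and $\one\notin B$. Also $a^j\notin A$, because $v^i\ge a^j$ for $i\neq j$. So this is a configuration, and the condition on the side $S_j$ is $\varphi_j<-1/8$.

\smallskip
\emph{From a null-homotopy to a filling.}
If $\rho$ is as in Lemma~\ref{lem:square}(i), then $\iota\circ\rho$ takes values in $X$. By \eqref{eq:coord}, its $j$th entry is at most $-1/4+1/100$ on $S_j$. Hence it is a filling.

\smallskip
\emph{From a filling to a null-homotopy.}
Let $\varphi$ be a filling, and let $y=\varphi(\tau)$. Rounding $y$ down to $\Lambda$ gives a point $a\le y$, which cannot lie in $A$. So some $z\in X$ satisfies $z\ge y-\frac1M\one$. Rounding up gives, in the same way, a point $z'\in X$ with $z'\le y+\frac1M\one$. The six entries of $z-z'$ are at least $-2/M$ and sum to zero, so each is at most $10/M$. Therefore $\|y-z\|_\infty\le\varepsilon$. Write $z=\iota(\lambda^0)$.

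Define continuous functions on the square by
\[
\rho_k(\tau):=\Big[\min_{\lambda\in|\Delta|}\big(\lambda_k+L\|\varphi(\tau)-\iota(\lambda)\|_\infty\big)-L\varepsilon\Big]_+\qquad(k\in[N]).
\]
Taking $\lambda=\lambda^0$ for the upper bound, and using \eqref{eq:Lip} for the lower bound, we get
\[
\lambda^0_k-2L\varepsilon\le\rho_k(\tau)\le\lambda^0_k.
\]
Thus $\rho(\tau)$ is supported on a face. It is nonzero, because some $\lambda_k^0$ is at least $1/N$. If $\tau\in S_j$, then $z_j<-1/8+1/100$, and \eqref{eq:coord} gives $\lambda^0_j>1/5$, so $\rho_j(\tau)>0$. By Lemma~\ref{lem:square}(ii), the marked cycle is null-homotopic.

\smallskip
Undecidability now follows from Lemma~\ref{lem:word}. The existence of an extension of prescribed degree is decidable by Tarski's theorem, which gives the last assertion.
\end{proof}

In particular, no condition on subsets of bounded size can play the role that the pairwise condition plays for monotone maps.

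\begin{corollary}
For every $k$ there is a finite set of data in dimension $10$ that no continuous $P$-function on $\R^{10}$ interpolates, although every subset of at most $k$ data is interpolated by one.
\end{corollary}

\begin{proof}
Interpolability by a continuous $P$-function is unchanged when increasing homeomorphisms of $\R$ are applied separately to the twenty coordinates of the data. So it depends only on how the data are ordered in each coordinate. For at most $k$ data there are finitely many such order types, and a finite table records the answers. If the corollary failed for $k$, this table would decide property (iii) of Theorem~\ref{thm:ext}.
\end{proof}

\begin{remark}
We do not claim that the dimensions $5$ in Example~\ref{ex:five} and $10$ in Theorem~\ref{thm:ext} are the smallest possible. In particular, we do not know whether every unique sink orientation of the $4$-cube is realizable.
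\end{remark}

\end{document}
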